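# Worst-Case Rearrangement on Lattices with Pick-n-Swaps: An Approximation Scheme for Fully-Labeled Items in the Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

In the pick-n-swap model, a manipulator that carries one item, and can exchange it with the item in a cell, must sort a full lattice. For fully-labeled 2D lattices, Yu proved that minimizing travel is NP-hard, and that cycle following is asymptotically optimal in expectation for a uniformly random start. We give a guarantee that needs no randomness. For every fixed $\varepsilon>0$, a deterministic polynomial-time algorithm solves every fully-labeled 2D instance with the minimum number of pick-n-swaps and at most $1+\varepsilon$ times the minimum Euclidean travel. In each fixed dimension $d\ge3$, we obtain the same guarantee in quasi-polynomial time. In contrast, partially-labeled 2D rearrangement, with arbitrary goals and an unbounded number of types, has no polynomial-time approximation scheme for travel unless P = NP.

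## 1. Introduction

Restoring order to a shelf or a storage grid takes time for two reasons: items must be grasped, and the end-effector must move between them. Yu [1] modeled this task with the pick-n-swap primitive. When every item has its own goal cell, the cycles of the permutation determine how many grasps are needed, and the difficulty lies in connecting the cycles cheaply.

A random permutation has few cycles, and its items travel far. The connections are then negligible, which gives the asymptotic optimality results of [1, Proposition 5.1 and Corollaries 5.1–5.2]. A lightly disturbed shelf, however, may have many short cycles and a few long ones. The connections can then account for most of the travel, and a good plan must bend the long moves so that they pass the short cycles.

This work treats arbitrary start configurations. Its contributions are as follows.

- **Fully-labeled 2D lattices have a polynomial-time approximation scheme (PTAS).** For every fixed $\varepsilon>0$, we compute a plan with the fewest pick-n-swaps and at most $1+\varepsilon$ times the least travel of any plan (Theorem 3.1). This plan is $(1+\varepsilon)$-optimal for every weighting of the two costs.
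- **The guarantee extends to fully-labeled lattices of any fixed dimension**, with running time $n^{(\log n)^{O(1)}}$ for $n$ cells (Theorem 4.1).
- **It does not extend to general partially-labeled lattices**, unless P = NP. With arbitrary goals and an unbounded number of types, travel in 2D is NP-hard to approximate within some constant factor greater than one (Theorem 5.1). This strengthens the NP-hardness in [1, Corollary 5.4].

**Related work.** Gao and Yu [2] extended the model to end-effectors that hold several items, using the algorithm of [1] as a subroutine in 2D. The travel objective is a case of the preemptive stacker crane problem, in which items may be put down on the way. That problem has exact algorithms on lines and circles [3] and on trees [4]. Graf [5] studied sorting by walking and swapping, and proved hardness on planar graphs. Describing a preemptive tour by a tree of interruptions is an established idea [1, 4, 6], and our Proposition 3.1 is a version of it. With item types, the task is a swapping problem, for which Anily and Hassin [7] gave a $2.5$-approximation. For fully-labeled lattices, following the cycles in the order of a near-optimal Euclidean tour [8] gives $2+\varepsilon$. We know of no earlier approximation scheme.

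We use Arora's shifted dissection and his amortized analysis of patching [8]. The closest algorithmic work is by Sitters [9]. He gives an $n^{O(\log\log n)}$-time scheme for covering planar points with many paths between a constant number of terminal pairs. Rounding flows inside the dynamic program, and repairing them afterwards, also appears there.

Our problem has two further difficulties. First, there are up to $n$ terminal pairs, of very different lengths. We merge them on a binary-counter schedule, adapted from Bentley and Saxe [10], so that the flow across a square's border needs only $O(\log n)$ bits. Second, an item's path can be entered only at its start, so connectivity does not imply feasibility. We handle this with local certificates called anchors.

**Organization.** Section 2 defines the problems. Section 3 gives the planar scheme, and Section 4 treats higher dimensions. Section 5 proves the hardness result. Section 6 concludes.

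## 2. Rearrangement on Lattices: Problem Formulation

A rectangular lattice has $n$ cells at unit spacing, each holding one item. The end-effector starts empty at a corner cell $p_0$, which we take as the origin. We regard emptiness as one more item, the *hole*. Every pick-n-swap then exchanges the content of the end-effector with the content of a cell.

A *plan* $P$ produces the goal configuration by pick-n-swaps at cells $p_1,\dots,p_N$, and returns to $p_{N+1}=p_0$. Its *travel* is the Euclidean length of this tour, and its cost is

$$J_T(P)=c_pN+c_t\sum_{i=0}^{N}|p_i-p_{i+1}|. \tag{1}$$

We write $\mathrm{OPT}$ for the least travel of any plan, with no restriction on $N$.

In a *fully-labeled* instance, each item has its own goal cell. In a *partially-labeled* instance, items have types, and the goal prescribes a type for each cell. As in [1], the two 2D problems are called LTR and PTR.

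In the fully-labeled case, each misplaced item defines a *request* $a=(s_a,t_a)$, with source $s_a$, target $t_a$ and length $|a|=|s_a-t_a|$. We assume there is at least one request. The requests form disjoint cycles. Let $N^*$ be the number of requests plus the number of these cycles. Only one item is carried at a time, and cycle following is always possible, so $\sum_a|a|\le \mathrm{OPT}\le 2n^2$.

## 3. Fully-Labeled Rearrangement in 2D

### 3.1 Cycle Switching as a Network Problem

A *network* consists of a polygonal path $P_a$ from $s_a$ to $t_a$ for each request, called its *strand*, and any number of closed polygonal paths, called *loops*. The *reached* points form the smallest set with these properties:

- $p_0$ is reached.
- If $s_a$ is reached, so are all vertices of $P_a$.
- If one vertex of a loop is reached, so are all its vertices.

The network is *feasible* if every source is reached.

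**Proposition 3.1.** *Every plan has at least $N^*$ pick-n-swaps and yields a feasible network, with vertices at cells, whose length is the plan's travel. Conversely, a feasible network can be turned in polynomial time into a plan with exactly $N^*$ pick-n-swaps and travel at most the network's length.*

*Proof.* Every source needs an operation. When a cycle is first touched, the item wanted at the touched cell is still in another cell of that cycle. That cell therefore needs a second operation, which gives $N\ge N^*$.

Assign each move of a plan to the item carried. Misplaced items trace strands. All other items trace loops, and the loop of the hole contains $p_0$. Every item other than the hole is carried only after its initial cell has been visited. By induction on time, all visited cells are reached.

For the converse, start at $p_0$ and apply two rules recursively at every vertex $v$ encountered:

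1. Traverse each loop through $v$ that has not been started.
2. If $v$ is a cell of a cycle that has not been started, swap at $v$ and follow the cycle's strands, swapping at each target.

Different cycles use different cells, so each call returns to $v$ holding the item it began with. The visited points are closed under the rules of reachability. Hence every cycle is completed, using one more operation than it has items. No strand or loop is traversed twice. Finally, straighten the motion between consecutive operations. ∎

It therefore suffices to find a short feasible network. This problem makes sense even when the requests do not form cycles.

### 3.2 Algorithm Description

Let $\varepsilon$ be sufficiently small, with $1/\varepsilon$ a power of two, and put $B=\varepsilon^{-3}$. In bounds on lengths and probabilities, $O(\cdot)$ hides absolute constants. In the sizes of enumerations and in running times, it may also depend on $\varepsilon$.

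**Scales.** Multiply all coordinates, and $\mathrm{OPT}$, by $B^5$. For every integer $j$, put $L_j=B^{H+5-j}$, where $H$ is least such that $\varepsilon L_2\ge nB^5$. Then $H=O(\log n)$ and $L_H=B^5$. Put $U=n^2B^6$.

For $x>0$, let $\operatorname{dep}(x)$ be the integer $j$ with $\varepsilon L_{j+1}<x\le\varepsilon L_j$. The *depth* of a request is $j(a)=\operatorname{dep}(|a|)$, which lies between $2$ and $H-1$.

Let $\Lambda_j=L_{j+5}\mathbb Z^2$. Round both ends of each request $a$ to $\Lambda_{j(a)}$. Rounding to a lattice always means taking the nearest point, with a fixed rule for ties. Each end moves by at most $\varepsilon|a|$.

A feasible network for either set of requests gives one for the other: extend each strand at both ends, and join the old and new source by a doubled segment. This costs $O(\varepsilon)\mathrm{OPT}$. From now on we use the rounded requests and keep their depths, so that

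$$\tfrac12\varepsilon L_{j(a)+1}\le|a|\le2\varepsilon L_{j(a)}. \tag{2}$$

**Dissection.** Choose a shift $z\in\{0,\dots,L_2-1\}^2$. The *root*, of depth 1, consists of the integer points of $z+[-L_1/2,L_1/2)^2$. Each square of depth $j<H$ is partitioned into $B^2$ children of side $L_{j+1}$. Squares of depth $H$ are *leaves*. Let $Q(a)$ be the square of depth $j(a)$ containing $s_a$.

The root contains $[-L_2,L_2]^2$. For uniformly random $z$, a set of integer points of diameter $x$ in this box satisfies

$$\Pr[\text{the set meets two squares of depth }j]\le 2x/L_j. \tag{3}$$

**Commodities.** Paths with a common destination are interchangeable, so we group them. For $1\le j\le H$, let $w_j$ be the largest power of two dividing $j$, and let $w_0=H$. Let $g_j$ be the least power of two with

$$g_j\ge B^5(H/w_j)^{1/8}.$$

Put $\Gamma_j=\max(1,L_j/g_j)\mathbb Z^2$, which contains $\Lambda_j$. For a square $Q$ of depth $j$, let $\Gamma(Q)$ be the set of roundings of its points to $\Gamma_j$. It has $O(g_j^2)$ points.

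The square $Q$ *creates* a commodity $(Q,q,f)$ for each destination $q\in\Gamma(Q)$ and each *kind* $f\in\{\text{open},\text{closed}\}$. These commodities have *birth depth* $j$. They are *inherited* by the descendants of $Q$ at depths $j+1,\dots,j+w_j$, and they *expire* at depth $j+w_j$.

One further closed commodity $*$ has birth depth 0. Every square inherits it, and it never expires. Closed commodities will contribute only to loops.

**Boundaries.** A path from $x$ to $y$ has *boundary* $\mathbf 1_x-\mathbf 1_y$. For a multiset of paths, $\partial$ denotes the sum of their boundaries. A finitely supported integer vector $b$ is *balanced* if its entries sum to zero. For such $b$, let $\|b\|$ be the least total length of directed segments with boundary $b$. This is a minimum-cost matching value, and it satisfies the triangle inequality.

**Lemma 3.1.** *Let $Q$ have side $L$, and let $m\ge g\ge1$ be integers. One can list $O(\log U)\,2^{O(mg)}$ balanced vectors, including zero, with the following property. Take at most $U$ paths with ends in $Q$. Suppose $k_1$ designated ends lie within $2/\varepsilon$ of the border of $Q$, and there are $k_2$ other ends. Then the boundary of the paths is within*

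$$O\big(k_1(1/\varepsilon+L/m)+k_2L/g\big)$$

*of a listed vector in the norm $\|\cdot\|$.*

*Proof.* Let $X$ consist of border points at spacing $\lceil L/m\rceil$ and a grid in $Q$ of spacing $\lceil L/g\rceil$. Then $|X|=O(mg)$, and $X$ can be ordered along a path of length $O(gL)$. Move every end to its nearest point of $X$. The cost of this is within the stated bound.

Put $k=k_1+k_2$, and let $u$ be the largest power of two not exceeding $\max(1,k/(mg))$. Round all prefix sums of the resulting vector down to multiples of $u$. The vector stays balanced. The change is realized by at most $u-1$ units of flow on each edge of the ordering path, so it costs $O(kL/m)$.

The rounded vector has the form $uv$, where $v$ is integral and $\sum_x|v_x|\le2mg+|X|$. There are $2^{O(mg)}$ choices of $v$ and $O(\log U)$ choices of $u$. ∎

**Sketches.** A *sketch* is a compressed description of a network. It specifies the following for each square $Q$, of depth $j$.

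1. For each inherited commodity $\kappa$, of birth depth $i$, a vector $b_Q^\kappa$ from the list of Lemma 3.1 with $g=g_i$ and $m=w_ig_i$. At the root this vector is zero.
2. A multiset of *hops* $(p,q,\kappa)$, where $p,q\in\Gamma(Q)$ and $\kappa$ is inherited. Nonzero multiplicities are at most $2U$ and have the form $\lfloor(1+1/g_j)^k\rfloor$. Each hop *orders* a path from $p$ to $q$ from the commodity $(Q,q,f)$, where $f$ is the kind of $\kappa$.
3. For each request with $Q(a)=Q$, either a declaration that it is *direct*, or a *route*. A route is a sequence of at most $6B^4+1$ points of $Q\cap\Lambda_j$ leading from $s_a$ to $t_a$. Each consecutive pair $p,q$ orders a path from $p$ to $q$ from $(Q,q,\text{open})$.
4. If $Q$ is a leaf, a set of directed *marked segments* between its points. Each belongs to a commodity inherited or created by $Q$. There is at most one for each ordered pair of points and each kind.

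A hop thus hands a stretch of an older commodity over to a new one.

The sketch also specifies a set of *bridges*, which are segments between points of the root, traversed in both directions. A *port* of $Q$ is an end in $Q$ of a bridge whose other end is outside $Q$. Every square may have at most $4/\varepsilon+4$ ports.

For a commodity $\kappa$ inherited or created by $Q$, define the *residual*

$$r_Q^\kappa=b_Q^\kappa+\partial(\text{orders from }\kappa)-\partial(\text{hops of }\kappa)-\partial(\text{marked segments of }\kappa)-\sum_{Q'\text{ child of }Q}b_{Q'}^\kappa. \tag{4}$$

Only orders, hops and segments specified at $Q$ are counted, and undefined terms are zero. The *cost* of the sketch is

$$\sum_{Q,\kappa}\|r_Q^\kappa\|+\operatorname{length}(\text{marked segments})+2\operatorname{length}(\text{bridges})+\sum_{a\text{ direct}}|a|.$$

**Validity.** For a square $W$, let $G_W$ be the undirected graph of marked segments and bridges with both ends in $W$. Let $D_W$ be the directed graph with these edges:

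- both directions of each bridge and each marked segment of closed kind, provided both ends are in $W$;
- an edge from $s_a$ to every point of the route of $a$, for each routed request with $Q(a)\subseteq W$.

A point $p$ is an *anchor* of a depth-$j$ square if that square's hops, viewed as undirected edges, connect $p$ to a point at distance at least $\varepsilon^2L_j/2$ from $p$. A sketch is *valid* if two conditions hold.

- **(V1)** In $G_{\rm root}$, every source is connected to $p_0$.
- **(V2)** For every routed request $a$, either $s_a$ is reachable from $p_0$ in $D_{\rm root}$, or there is a non-root square $W\supseteq Q(a)$ such that $s_a$ is reachable in $D_W$ from a point of $W$ that is an anchor of the parent of $W$.

The second alternative in (V2) lets a small group of requests attach to a much longer path, without recording which item uses that path.

### 3.3 Algorithm Outline and Optimality Properties

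> **Algorithm 1: ApproxPlanLTR**
>
> 1. Scale the instance and round the requests.
> 2. For every shift, find a cheapest valid sketch, if one exists. Keep the best.
> 3. Expand it into a feasible network by Lemma 3.2.
> 4. Undo the rounding and convert the network into a plan by Proposition 3.1.

To avoid irrational arithmetic, the algorithm rounds distances between integer points up to multiples of $\varepsilon$. This changes costs by a factor of at most $1+\varepsilon$, and we suppress it below.

**Proposition 3.2.** *For fixed $\varepsilon$ and a given shift, a cheapest valid sketch can be found in polynomial time.*

*Proof.* We first count the choices at a square $Q$ of depth $j$.

For each power of two $w\le H$, at most one $i\ge1$ satisfies $w_i=w$ and $i<j\le i+w$. Birth depth $i$ contributes $O(g_i^2)$ commodities, so $Q$ inherits $O(H^{1/4})$ commodities. By Lemma 3.1, the logarithm of the number of choices for all their vectors is

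$$\sum_i O\big(w_ig_i^4+g_i^2\log\log U\big)=O\Big(\sum_{w}\sqrt{wH}\Big)+O(H^{1/4}\log\log U)=O(\log n).$$

There are $O(H^{3/4})$ possible hops, each with $(\log n)^{O(1)}$ possible multiplicities. This also gives polynomially many choices.

There are only constantly many possible routes in $Q$. Requests with the same depth and ends are interchangeable, so it suffices to choose how many use each route. A leaf has constantly many points, and hence polynomially many choices of marked segments and internal bridges.

We now combine these choices by dynamic programming. Let $I(Q)$ consist of the ports of $Q$ and its points in $\Gamma_1\cup\dots\cup\Gamma_j$. All these lattice spacings are powers of two and at least $L_j/\max_i g_i$, so $|I(Q)|=O(H^{1/4})$. The set $I(Q)$ contains $p_0$ if $p_0\in Q$. It also contains every end in $Q$ of an edge of $G_{\rm root}\setminus G_Q$ or $D_{\rm root}\setminus D_Q$.

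A state of $Q$ records:

- its vectors and ports;
- the reachability relations of $G_Q$ and $D_Q$ on $I(Q)$;
- two sets of *pending* points in $I(Q)$, one for each validity condition.

There are polynomially many states. A transition chooses a state for each child, the hops and routes of $Q$, and bridges between ports of different children. Each port of $Q$ must be a port of the child containing it. At a leaf, the transition chooses hops, routes, marked segments and internal bridges. These choices determine the residuals, anchors and reachability relations at $Q$.

For (V2), the sources routed at $Q$ must be reachable in $D_Q$ from pending points of $Q$. So must all pending points of its children that are not anchors of $Q$. For (V1), all pending points of the children must be connected in $G_Q$ to pending points of $Q$. At a leaf, this last requirement applies to all sources in the leaf. At the root, only $p_0$ is pending.

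Following pending points upward shows that every accepted sketch is valid. Conversely, take a path witnessing (V2) for $a$. For each square $Q$ from $Q(a)$ up to $W$, or up to the root, declare pending the first point of the longest final part of the path lying in $D_Q$. This point belongs to $I(Q)$, and these declarations pass the tests. The same argument, starting at the leaves, handles (V1). Since costs add over squares, the dynamic program finds the optimum. ∎

**Lemma 3.2.** *A valid sketch of cost $C$ yields, in polynomial time, a feasible network of length at most $(1+6\varepsilon)C$.*

*Proof.* Working upward, we construct for each inherited commodity $\kappa$ at $Q$ a multiset of paths with boundary $b_Q^\kappa$. Once a path has been formed, it is treated as one edge and is never split.

First consider a commodity created at $Q$. Collect its paths from the children, its marked segments at $Q$, and shortest segments realizing its residual. By (4), their boundary equals that of its orders. All these orders have the same destination. Flow decomposition therefore gives one path for each order, together with closed paths. Deliver the ordered paths, and keep the closed paths as loops.

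The paths delivered to a route form its strand. For an inherited commodity, collect the paths delivered to its hops, its paths from the children, its marked segments, and segments realizing its residual. By (4), their boundary is $b_Q^\kappa$. At the root, the paths of $*$ decompose into loops. Finally, draw the direct requests straight and turn each bridge into a doubled segment.

The resulting network has length $C$ and three properties.

- Every marked segment of closed kind lies on a loop, since closed commodities deliver only to closed commodities. Each routed strand visits all its route points. Hence the reached set is closed under the edges of $D_{\rm root}$.
- A marked segment on a strand $P_a$ lies in $Q(a)$, and $a$ is routed.
- The path of a hop at $Q$ with distinct ends lies on a single loop, or on a single routed strand $P_a$ with $Q(a)\supseteq Q$.

Suppose some source is not reached. By (V1), an edge of $G_{\rm root}$ joins a reached point to an unreached point. It cannot lie on a loop. So it lies on a routed strand $P_a$ whose source is unreached, and $Q(a)$ contains a reached point.

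Among routed requests with these last two properties, choose $a$ of least depth. Let $x\in Q(a)$ be reached. Condition (V2) supplies a square $W\supseteq Q(a)$ and an unreached anchor $p\in W$ of its parent $Q$. Let $j$ be the depth of $Q$. Take a chain of hops from $p$ to a point at distance at least $\varepsilon^2L_j/2$.

Suppose a hop of this chain lies on a strand, and let the first such hop lie on $P_{a'}$. The earlier hops lie on loops, so $s_{a'}$ is unreached, since otherwise $p$ would be reached. But $Q(a')\supseteq Q$ contains $x$ and has smaller depth than $Q(a)$. This contradicts the choice of $a$.

Thus the whole chain lies on loops. They have no reached vertex, and their total length is at least $\varepsilon^2L_j/2$. Add the doubled segment $xp$. Its length is at most $2\sqrt2L_{j+1}\le3\varepsilon^3L_j$, which is at most $6\varepsilon$ times the length of those loops. The loops and $s_a$ now become reached.

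Repeat until all sources are reached. Each original loop is charged at most once. The added loops are never charged, because they are reached immediately. ∎

It remains to show that a cheap valid sketch exists. A *walk* is a polygonal path with integer vertices whose edges, called *steps*, have lengths between $1$ and $2/\varepsilon$. We first adapt the patching argument of [8].

**Lemma 3.3.** *Fix walks of total length $S$ in $[-L_2,L_2]^2$, and then choose a random shift. There is a set of bridges of expected length $O(\varepsilon)S$, with at most $4/\varepsilon+4$ ports per square, that has the following property. If the ends of a step lie in different leaves, bridges connect them inside the smallest square containing both.*

*Proof.* Associate with each step a path of unit edges between its ends, first horizontal and then vertical. Use these edges as bridges when the ends lie in different leaves. By (3), this has probability at most $4/(\varepsilon B^5)$, so the expected length is $O(\varepsilon)S$.

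Consider a vertical line $\ell$ between consecutive integer columns. Let $E_\ell$ be the unit edges crossing it in the paths associated with all steps. This set does not depend on the shift. If $\ell$ separates leaves, it is exactly the set of bridges crossing $\ell$.

Process $i=H,H-1,\dots$ as long as $\ell$ separates squares of depth $i$. Whenever more than $1/\varepsilon$ members of $E_\ell$ remain between two facing squares of depth $i$, delete all but one. In each of the two squares, add all vertical unit edges of the column next to $\ell$. Call this a *patch*. Treat horizontal lines likewise, and never delete an added edge.

At most $1/\varepsilon$ original edges remain across each side of a square. An added edge can leave a square only at one of its four corners. This proves the bound on ports.

If a deleted edge lies in a square $W$, then $\ell$ passes through $W$, so both patched squares lie in $W$. The patch therefore reconnects the edge's ends inside $W$.

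To bound the added length, fix the vertical component of the shift and imagine running all stages $i=H,\dots,2$ on $\ell$. Let $c_i$ be the number of patches at stage $i$. These numbers do not depend on the horizontal component, and $\sum_ic_i\le\varepsilon|E_\ell|$. Stage $i$ actually occurs with probability $1/L_i$, and each of its patches adds at most $2L_i$. The expected addition is thus at most $2\varepsilon|E_\ell|$. Summing over all lines gives $O(\varepsilon)S$. ∎

**Lemma 3.4.** *For some shift, there is a valid sketch of cost at most $(1+O(\varepsilon))\mathrm{OPT}$.*

*Proof.* Take the network of a minimum-travel plan and adapt it to the rounded requests. Stages 1 and 2 below do not depend on the shift, and all their walks stay in $[-L_2,L_2]^2$.

**Stage 1: straighten the strands.** Split each segment of length $x>1/\varepsilon$ into $\lceil\varepsilon x\rceil$ equal parts, and round the division points to $\mathbb Z^2$. This gives a walk of length at most $(1+3\varepsilon)x$. We call it a *straight walk*, and use the same name for a shorter segment left intact.

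Suppose a strand contains a subwalk $\gamma$ whose ends are at distance less than $\varepsilon|\gamma|$. Replace $\gamma$ by a straight walk $\chi$, and add the loop formed by $\gamma$ and the reverse of $\chi$. Feasibility is preserved. The total length grows by at most $4\varepsilon|\gamma|$, while the strand shrinks by at least $|\gamma|/2\ge1/2$.

Repeating this operation terminates and costs $O(\varepsilon)\mathrm{OPT}$. Afterwards,

$$\text{every subwalk }\gamma\text{ of a strand has ends at distance at least }\varepsilon|\gamma|. \tag{5}$$

Write $j=j(a)$. By (2) and (5), $|P_a|\le2L_j$. Cut $P_a$ at vertices into at most $3|P_a|/L_{j+4}\le6B^4$ parts, each of length at most $L_{j+4}$. Call the ends of the parts *waypoints*. Their roundings to $\Lambda_j$ form the *proposed route* of $a$. Also fix a straight *return walk* from $t_a$ to $s_a$, without yet adding it.

**Stage 2: prepare the reachability certificates.** The order in which strands and loops are reached arranges them in a tree rooted at $p_0$. Each node $A$ has an *entry* $e(A)$, a vertex of $A$ that lies on its parent. The entry of a strand is its source. Discard loops that are unreached or have no strand below them.

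Let $h(A)$ be $|A|$ plus the largest value of $h$ among its children, if it has any. At each node, call one maximizing child *heavy* and the others *light*. The value $h(A)$ is the total length along the chain of heavy children starting at $A$. For light nodes these chains are disjoint, so

$$\sum_{A\text{ light}}h(A)=O(\mathrm{OPT}). \tag{6}$$

A light child $A$ of a strand $P_a$ is *small* if $\operatorname{dep}(2h(A))\ge j(a)+3$. In this case put $i=i(A)=\operatorname{dep}(2h(A))-1$. Then

$$i\ge j(a)+2,\qquad \varepsilon L_{i+2}<2h(A)\le\varepsilon L_{i+1}. \tag{7}$$

Every request in the subtree of $A$ had length at most $2h(A)$ before rounding, so its depth is at least $i+1$. There is at least one such request, so $i+1<H$.

By (2) and (7), $|P_a|\ge2\varepsilon L_i$. Choose a subwalk of $P_a$ with one end at $e(A)$ and length between $\varepsilon L_i$ and $2\varepsilon L_i$. Call it the *handle* of $A$. By (5), its ends are at least $\varepsilon^2L_i$ apart. By (6) and (7), all handles have total length $O(B^2)\mathrm{OPT}$.

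For every child $A$ of a strand $P_a$, add a doubled straight walk as a loop, called the *link* of $A$.

- If $A$ is small, the link joins $e(A)$ to its rounding in $\Gamma_{i(A)}$. Its length is $O(L_{i(A)+5})=O(\varepsilon)h(A)$.
- Otherwise, the link joins $e(A)$ to the nearest point of the proposed route of $a$. Its length is $O(L_{j(a)+4})$. This is $O(\varepsilon)|P_a|$ for the heavy child. For a light child it is $O(\varepsilon)h(A)$, because $2h(A)>\varepsilon L_{j(a)+3}$.

By (6), the links cost $O(\varepsilon)\mathrm{OPT}$ in total.

Delete the tree edge above each small node, and call the components *clusters*. A cluster includes the links and proposed routes of its nodes. A cluster with a small top node $A$ has diameter $O(h(A))$.

**Stage 3: choose the shift.** Choose $z$ uniformly. The cluster of $p_0$ is always *good*. A cluster with top node $A$ is *good* if it lies in one square of depth $i(A)+1$, and the handle of $A$ lies in one square of depth $i(A)$. By (3) and (7), this fails with probability $O(\varepsilon)$.

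Give request $a$ its proposed route if its cluster is good and both $P_a$ and that route lie in $Q(a)$. Otherwise declare $a$ direct, and close $P_a$ into a loop with its return walk.

Making $a$ direct costs an additional $O(|a|)$. It has probability $O(\varepsilon+|P_a|/L_{j(a)})$. By (2), the expected addition is $O(\varepsilon)|P_a|$.

The routed strands, loops and direct requests therefore have expected total length at most $(1+O(\varepsilon))\mathrm{OPT}$. For every shift, the walks have length $O(\mathrm{OPT})$ and hence at most $U$ steps. Obtain the bridges by applying Lemma 3.3 to the strands and loops after Stage 2, together with all return walks.

**Stage 4: assign commodities.** We pass subwalks, called *pieces*, down the dissection. The root receives all loops, in commodity $*$. An uncut loop is a piece without ends. At a square $Q$ of depth $j$, do the following.

1. Consider each handle in $Q$ whose node $A$ tops a good cluster and has $i(A)=j$. Cut the received pieces at the ends of these handles. Select all pieces within these handles, and all pieces whose commodity expires at depth $j$.
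2. For each selected piece, let $\kappa$ be its commodity and $f$ its kind. Round its first and last vertices to $p,q\in\Gamma_j$. Record the hop $(p,q,\kappa)$, and reassign the piece to $(Q,q,f)$.
3. For each routed request with $Q(a)=Q$, introduce the parts between its waypoints as pieces. Assign the part for the route pair $p,q$ to $(Q,q,\text{open})$.
4. Remove the steps joining different children, and pass the remaining nonempty pieces to the children. At a leaf, remove all steps, and mark one step for each ordered pair and kind that occurs.

Every step is removed exactly once. Steps of loops always belong to closed commodities.

For now, let $b_Q^\kappa$ be the exact boundary of the received pieces of $\kappa$, and use the exact hop multiplicities. Then (4) is the boundary of the unmarked steps of $\kappa$ removed at $Q$, plus corrections for rounding the ends in operations 2 and 3. So the cost is at most the total length from Stage 3, plus the bridge cost, plus twice the sum of these rounding distances.

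To obtain a sketch, replace each nonzero vector using Lemma 3.1. Round each hop multiplicity up to a permitted value, which multiplies it by at most $1+1/g_j$. Each vector and each hop occurs in at most two residuals.

**Stage 5: check validity.** The walks form a connected set containing $p_0$ and every source. Each step is represented by a marked segment or a path of bridges. This proves (V1). Moreover, a loop contained in a square $W$ can be traversed in both directions in $D_W$.

Consider a good cluster with small top node $A$, and put $i=i(A)$. Let $W$ be the square of depth $i+1$ containing the cluster, and let $Q$ be its parent. The handle lies in $Q$, on a walk introduced above depth $i$. None of its steps is removed before $Q$ is processed.

Its pieces therefore give a chain of hops at $Q$, starting at the rounding $p$ of $e(A)$. The other end of the chain is at distance at least $\varepsilon^2L_i-2L_{i+5}\ge\varepsilon^2L_i/2$. Thus $p$ is an anchor of $Q$. The link of $A$ leads from $p$ to $e(A)$ in $D_W$.

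Now descend the cluster. From the entry of a loop, or of a strand closed into a loop, we reach the entries of its children along that loop. From the source of a routed strand, we reach the entry of each child in the cluster by a route edge and a link. The route edge belongs to $D_W$, because the request has depth at least $i+1$. Hence all sources in the cluster are reachable from $p$ in $D_W$.

The same induction works in $D_{\rm root}$ for the cluster of $p_0$. Only good clusters contain routed requests, so (V2) holds.

**Stage 6: bound the rounding errors.** We charge the errors of Stage 4 to ends of pieces. An end is *special* if it is at a position of its walk where a waypoint cut or handle cut has been made. Otherwise it is *ordinary*. An ordinary end in $Q$ is adjacent along its walk to a removed step leaving $Q$, so it lies within $2/\varepsilon$ of the border.

The charges at depth $j$ are:

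- $O(L_j/B^5)$ for each special end;
- $O\big(1/\varepsilon+L_j/(w_ig_i)\big)$ for each ordinary end received in a commodity of birth depth $i$;
- a further $O(L_j/g_j)$ for each ordinary end of a reassigned piece.

These cover Lemma 3.1, the rounding of ends, and the rounding of multiplicities.

A cut made at depth $j$ gives at most two special ends at each depth from $j$ on. Its total charge is $O(L_{j+5})$. So the waypoints of $P_a$ cost $O(|P_a|/B)$, and the handle of $A$ costs $O(\varepsilon)h(A)$. Together these charges are $O(\varepsilon)\mathrm{OPT}$.

For ordinary ends, give each piece an *origin* $(\gamma,k)$. Initially this is its loop with $k=0$, or its strand $P_a$ with $k=j(a)$. When a piece is selected within the handle of $A$, its origin becomes that handle with $k=i(A)$, ties being broken arbitrarily. Splitting and expiry do not change the origin. All possible origins belong to a family that is independent of the shift and has total length $O(B^2)\mathrm{OPT}$.

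An origin is either a loop or has special ends. Hence the removed step next to an ordinary end belongs to the origin. By (3), the expected number of ordinary ends at depth $j$ with origin $(\gamma,k)$ is at most $4|\gamma|/L_j$, both before and after reassignment.

If $k=0$, these pieces stay in commodity $*$. Otherwise their birth depths follow the sequence that starts at $k$ and repeatedly replaces $i$ by $i+w_i$. Along this sequence $w_i$ at least doubles each time, and it never exceeds $H$. In either case,

$$\sum_i 1/g_i=O(B^{-5}).$$

A commodity of birth depth $i$ is inherited at no more than $w_i$ depths. The expected charge for one origin is therefore

$$O(|\gamma|)\left(\sum_{j\le H}\frac1{\varepsilon L_j}+\sum_i\Big(w_i\cdot\frac1{w_ig_i}+\frac1{g_i}\Big)\right)=O\!\left(\frac{|\gamma|}{\varepsilon B^5}\right).$$

Summing over origins gives $O(\mathrm{OPT}/(\varepsilon B^3))=O(\varepsilon)\mathrm{OPT}$. The sketch is valid for every shift and has expected cost at most $(1+O(\varepsilon))\mathrm{OPT}$. Some shift attains this bound. ∎

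**Theorem 3.1.** *For every fixed $\varepsilon>0$, a deterministic polynomial-time algorithm computes, for every LTR instance, a plan with the minimum number $N^*$ of pick-n-swaps and travel at most $(1+\varepsilon)\mathrm{OPT}$.*

*Proof.* There are $O(n^2)$ shifts, so Algorithm 1 runs in polynomial time by Proposition 3.2. Lemmas 3.4 and 3.2 give a feasible network of length at most $(1+O(\varepsilon))\mathrm{OPT}$. Undoing the rounding adds $O(\varepsilon)\mathrm{OPT}$, and Proposition 3.1 gives the plan. Running the algorithm with a sufficiently small constant multiple of the desired accuracy proves the theorem. ∎

Every plan costs at least $c_pN^*+c_t\mathrm{OPT}$, so the guarantee is global.

**Corollary 3.1.** *For LTR, the plan of Theorem 3.1 minimizes (1) within a factor $1+\varepsilon$, simultaneously for all $c_p,c_t\ge0$.*

**Remark 1.** Returning the shorter of this plan and the cycle-following plan of [1] also retains asymptotic optimality on uniformly random permutations.

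## 4. Fully-Labeled Rearrangement in Higher Dimensions

Apart from constants and the counting of states, only Lemmas 3.1 and 3.3 use the plane. Both have simple replacements if we allow quasi-polynomial time.

**Theorem 4.1.** *Fix $d\ge3$ and $\varepsilon>0$. For every fully-labeled instance on a $d$-dimensional lattice, a plan with $N^*$ pick-n-swaps and travel at most $(1+\varepsilon)\mathrm{OPT}$ can be computed deterministically in time $n^{(\log n)^{O(1)}}$.*

*Proof.* Use cubes in place of squares, let all constants depend on $d$, and take $\varepsilon$ small in terms of $d$.

In place of Lemma 3.1, list all balanced vectors supported on a grid of spacing $\lceil L/m\rceil$ in $Q$ whose absolute entries sum to at most $2U$. The error is $O(L/m)$ per end. The list has size $U^{O(m^d)}$, and $m=w_ig_i$ is polylogarithmic.

In place of Lemma 3.3, give each cube of depth $k$ a grid of spacing $\lceil\varepsilon L_k/H\rceil$, starting at its least corner. For a point $u$, let $u_k$ be its coordinatewise rounding down to the grid of its depth-$k$ cube. If the ends of a step $uv$ are first separated at depth $j$, add bridges along

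$$u,\ u_H,\ \dots,\ u_j,\ v_j,\ \dots,\ v_H,\ v.$$

This path stays in the smallest cube containing $u$ and $v$, and has length $|u-v|+O(\varepsilon L_j/H)$. Separation at depth $j$ has probability $O(|u-v|/L_j)$, which is $O(\varepsilon)$ for $j=H$. The expected length of the path is therefore $O(\varepsilon)|u-v|$.

Every port of a cube lies on its own grid or on the grid of an ancestor. So there are at most $H(H/\varepsilon+1)^d$ ports per cube, and we permit this many in a sketch.

These replacements have the error and containment properties used in Lemma 3.4. Its proof, and those of Proposition 3.1 and Lemma 3.2, change only in their constants. Each cube has polylogarithmically many commodities, possible hops and points in $I(Q)$. The dynamic program thus has $n^{(\log n)^{O(1)}}$ states and transitions. ∎

## 5. Partially-Labeled Rearrangement in 2D

With repeated types, a plan also chooses which item serves which goal. We show that this choice can encode a covering problem.

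We use the following theorem of Petrank [11]. There are constants $\Delta$ and $\eta>0$ for which this problem is NP-hard. The input consists of disjoint sets $X,Y,Z$, each of size $q$, and triples $T\subseteq X\times Y\times Z$, with every element in at most $\Delta$ triples. One must distinguish instances that have $q$ disjoint triples from those that have at most $(1-\eta)q$ disjoint triples. We may assume that every element occurs in a triple and that $q$ is large.

**Theorem 5.1.** *There is a constant $\delta>0$ such that minimum travel for PTR, with arbitrary goal configurations and an unbounded number of types, is NP-hard to approximate within $1+\delta$. The same holds for (1), for all fixed $c_p\ge0$ and $c_t>0$.*

*Proof.* Put $K=q^3$ and $\ell=q^4$.

**Construction.** Give the elements $e\in X\cup Y$ the distinct heights $y_e=q^2,2q^2,\dots,2q^3$. Put $y^*=2q^3+q^2+\lceil\ell/2\rceil$, and give the elements of $Z$ the heights $y^*+q^2,y^*+2q^2,\dots,y^*+q^3$.

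The *gap* is the region $2q^3+q^2<y<y^*$. The *band* of $e$ is the region $|y-y_e|\le q^2/3$. The bands are disjoint from each other, from the gap and from $p_0$.

For each triple $\tau$ containing $e$, reserve a separate row among $y_e,\dots,y_e+\Delta-1$. In this row, form a *pair* from the cells with $x$-coordinates $2kq$ and $(2k+1)q$, for each $k$ in the range

$$0\le k<K\ \ (e\in X),\qquad K\le k<2K\ \ (e\in Y),\qquad 0\le k<2K\ \ (e\in Z).$$

Each pair holds one item of type $\tau$ and one item with a unique label. The goal exchanges the two types. The item of type $\tau$ starts on the right below the gap, and on the left above it. All other cells hold uniquely labeled items that are already in place.

The lattice has $O(q^8)$ cells and $8K|T|$ misplaced items.

**If there are $q$ disjoint triples.** For a triple outside this matching, exchange the items within each pair. For a triple $\tau$ in the matching, assign its type-$\tau$ items as follows.

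- Below the gap, each goes to the next pair on the right.
- The last one goes up to the last pair above the gap.
- Above the gap, each goes to the next pair on the left.
- The leftmost one goes down to the first pair below the gap.

Together with their uniquely labeled partners, these items form one cycle, of length at most $9\ell+O(q^3)$.

Every other pair is within distance $\Delta$ of a pair of a matching triple. Join it to that pair by a doubled segment. Join $p_0$ to the large cycles by a doubled path along $x=0$. These loops have total length $O(\ell)$. By Proposition 3.1, there is a plan with $O(\ell)$ pick-n-swaps and travel at most

$$8\ell|T|+q\ell+O(\ell). \tag{8}$$

**A lower bound.** Consider a plan with travel at most $8\ell|T|+2q\ell$, which is $O(q\ell)$. Call a triple *active* if an item of its type ends on the other side of the gap from where it started. Let $\alpha$ be the number of active triples. Call an element *uncovered* if it is in no active triple, and let $u$ be the number of such elements. We identify four disjoint parts of the travel.

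1. Consider the slabs $2kq<x<(2k+1)q$. Each misplaced item with a unique label crosses its slab. For an inactive type, consider either side of the gap. To the left of a vertical line inside one of these slabs, the numbers of starts and goals of that type differ by one. So an item of that type from that side crosses the line. Integrating over the lines, the misplaced items of unique labels and inactive types travel inside these slabs a total of at least $q$ times their number.

2. Each item of an active type travels at least $q$. The first $q$ units of its trajectory lie in the band of a covered element.

3. Each side of the gap has equally many starts and goals of each type. So at least two items of every active type cross the gap. They travel at least $\alpha\ell$ in the gap altogether.

4. For each uncovered element, take $K$ consecutive pairs in one of its rows, and the $K-1$ slabs between them. A *stay* is a maximal part of the tour inside its band that meets this row. Each stay has length at least $q^2/4$, so there are $O(K)$ stays over all uncovered elements. If $f$ of an element's slabs are crossed by none of its stays, then visiting all its pairs takes at least $f+1$ stays. Hence at least $u(K-1)-O(K)$ of these slabs are crossed within their bands. This contributes at least $u\ell-O(\ell)$.

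Part 1 concerns different items from parts 2 and 3. Any other two parts lie in disjoint regions. Parts 1 and 2 sum to at least $8\ell|T|$. The travel is therefore at least

$$8\ell|T|+(\alpha+u)\ell-O(\ell). \tag{9}$$

**If at most $(1-\eta)q$ triples are disjoint.** The active triples, with one more triple for each uncovered element, give a cover by $c\le\alpha+u$ triples. List them in any order, and suppose $s$ of them cover three new elements. These $s$ triples are disjoint, and $3q\le3s+2(c-s)$. Hence $\alpha+u\ge(1+\eta/2)q$.

By (9), every plan has travel at least $8\ell|T|+(1+\eta/2)q\ell-O(\ell)$. Since $|T|\le\Delta q$, the ratio of this bound to (8) is at least $1+\eta/(16\Delta+2)-o(1)$. This proves the claim for travel.

For fixed $c_p$ and $c_t>0$, the pick-n-swaps of the plan in (8) cost only $O(\ell)$. The same ratio therefore holds for (1). ∎

## 6. Conclusions and Discussions

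LTR and PTR are both NP-hard, but they differ in how well they can be approximated. LTR has a PTAS that also minimizes the number of pick-n-swaps exactly. General PTR has no PTAS unless P = NP. We close with three directions that our results leave open.

**Practical running time.** The exponent in Theorem 3.1 grows very quickly with $1/\varepsilon$, and we have not implemented the algorithm. A scheme with running time $f(\varepsilon)n^{O(1)}$ would be a natural next step.

**Higher dimensions.** Lemma 3.1 gives short lists because the border of a square is one-dimensional. We do not know whether the fully-labeled problem has a PTAS for $d\ge3$.

**Structured goals.** Theorem 5.1 uses scattered goals and many types. It does not cover the block and column patterns of [1], or the objective that first minimizes the number of pick-n-swaps and then the travel.
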